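# On a Dual Stochastic Method that Is Nearly Optimal on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex, possibly non-smooth optimization over a network whose agents have a stochastic dual oracle. Known communication bounds multiply the number of accelerated iterations by the square root of the condition number of the network, or by its diameter. We replace this factor by a graph parameter $\rho$, computable by semidefinite programming. Up to a constant, $\rho$ never exceeds either of the two, and on networks with $m$ nodes it can be smaller than both by a factor of order $m^{1/3}$. The method returns an exact consensus point with high probability. We also prove lower bounds for arbitrary randomized algorithms. They show that on every connected graph, at high accuracy and in high dimension, the method is optimal in oracle calls up to a constant and in rounds up to a factor $O(\sqrt{\ln m})$.

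## I. Introduction

Optimization over networks has a long history in control and machine learning. It is needed when the data stay with agents that can talk only to their neighbors. A method is then judged by its number of communication rounds and its number of oracle calls per node.

The problem is
$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m f_i(x),\tag{1}$$
where each $f_i$ is $\mu$-strongly convex and agent $i$ observes only noisy gradients of the conjugate of $f_i$. Let $\sigma$ be the noise level, $M$ a bound on the stacked local subgradients at the solution, and $L\ge M$ a Lipschitz constant near the solution. Let $\chi$ be the condition number of the graph Laplacian and $D$ the diameter. For an accuracy $\varepsilon$, put
$$K=\sqrt{LM/(\mu\varepsilon)}.$$

Our starting point is the main theorem of Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe [1, Theorem 2]. The table compares it with our main result at confidence $1-\delta$ when $L=O(M)$. Theorems 2 and 3 also treat larger $L$.

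| | Rounds | Oracle calls per node | Consensus |
|---|---|---|---|
| [1], [2], [3] | $\widetilde O(\sqrt\chi K)$ | $\widetilde O\big(\sqrt\chi K+\chi\frac{\sigma^2M^2}{\varepsilon^2}\ln\frac1\delta\big)$ | approximate |
| Theorem 2 | $O(\rho K+D\ln 2K)$ | $O\big(K+\frac{\sigma^2M^2}{\varepsilon^2}\ln\frac1\delta\big)$ | exact |
| Theorem 7, every graph | $\Omega(\rho K/\sqrt{\ln m})$ | $\Omega\big(K+\frac{\sigma^2M^2}{\varepsilon^2}\ln\frac1\delta\big)$ | |

The bound $\sqrt\chi K$ is listed as optimal in the survey [4], and the factor $\sqrt\chi$ persists in recent work [5]. The lower bounds behind this claim [6], [7], [8] choose a worst-case graph for each $\chi$. Two standard tools give partial improvements of [1]. Chebyshev preconditioning [7] takes $\chi$ out of the oracle count, and aggregation along a spanning tree replaces $\sqrt\chi$ by $D$. Both leave at least order $\min\{\sqrt\chi,D\}K$ rounds. Our contribution is to go below this number while keeping the oracle count optimal, and to show that little more is possible on any graph. Graph-specific bounds for a different question, non-convex optimization under bandwidth limits, appear in [9].

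Several ingredients come from earlier work. The parameter $\rho$ is a rescaled inverse square root of Fiedler's absolute algebraic connectivity, studied in [10], [11]. Olesker-Taylor and Zanetti [12] speed up a Markov chain by adding stationary mass at bottlenecks, and we add curvature there in a similar way. Redistributing strong convexity among agents appears in [7]. Our separate node and edge variables resemble the augmented graph of [13]. Separating cheap from expensive steps follows gradient sliding [14], and the outer loop is an inexact proximal point method. The inner method, and the idea of bounding its distance to a dual solution, come from [1]. The lower bound adapts the split chain of [6] and the random rotations of [15].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H^2=\langle v,Hv\rangle$. The second smallest and the largest eigenvalue of a symmetric matrix are $\lambda_2$ and $\lambda_{\max}$. Graph distance is $d(\cdot,\cdot)$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms.

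## II. Dual distributed approach on a reweighted network

Let $G$ be a connected undirected graph on $m\ge2$ agents. Each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and $\mu$-strongly convex. Let $x^*$ solve (1), and put $f^*=f(x^*)$, $\mathbf x^*=(x^*,\dots,x^*)$ and $F(\mathbf x)=\sum_if_i(x_i)$. The conjugate $\varphi=F^*$ has a $1/\mu$-Lipschitz gradient $\mathbf x(\lambda)=\nabla\varphi(\lambda)$.

We take $0<\varepsilon\le M^2/\mu$ and $0<\delta\le1/2$, and assume the following.

* **(A1)** There is $\lambda^*\in\partial F(\mathbf x^*)$ with $\sum_i\lambda_i^*=0$ and $\|\lambda^*\|\le M$.
* **(A2)** $F$ is finite and $L$-Lipschitz on the ball $\|\mathbf x-\mathbf x^*\|\le M/\mu$, where $L\ge M$.
* **(A3)** For all $\lambda$, $\mathbb E\,\mathbf x(\lambda,\xi)=\mathbf x(\lambda)$ and $\mathbb E\exp(\|\mathbf x(\lambda,\xi)-\mathbf x(\lambda)\|^2/\sigma^2)\le e$.

These hold in the setting of [1] with $M=M_F$, $\sigma=\sigma_{\mathbf x}$ and $L\le L_F$, because the Lipschitz constant $L_F$ is taken there over a larger ball.

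An algorithm follows a fixed schedule of *rounds* and *calls*. In a round, neighbors exchange messages. In a call, each agent $i$ submits $\lambda_i$ and receives block $i$ of $\mathbf x(\lambda,\xi)$ for a fresh $\xi$. The agents know $G$ and the parameters.

For edge weights $w\ge0$, let $\bar W_w$ be the weighted Laplacian and $W_w=\bar W_w\otimes I_n$. Then $W_w=B^\top B$, where $[B\mathbf x]_{ij}=\sqrt{w_{ij}}(x_i-x_j)$ for a fixed orientation of the edges. Unit weights give $\bar W$, $W$ and $\chi=\lambda_{\max}(\bar W)/\lambda_2(\bar W)$. Define
$$\rho_w^2=\frac{\operatorname{tr}\bar W_w}{(m-1)\lambda_2(\bar W_w)},\qquad \rho=\min_w\rho_w,\qquad \rho_0=\max_{S_0,S_1}d(S_0,S_1)\sqrt{\frac{\min\{|S_0|,|S_1|\}}{m}},$$
where $S_0,S_1$ range over non-empty sets of agents. Thus $\rho_w^2$ uses the mean eigenvalue where $\chi$ uses the largest one. The best weights solve a semidefinite program that depends only on $G$.

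**Lemma 1.** *We have $1\le\rho\le\min\{\sqrt\chi,2D\}$ and $D/\sqrt m\le\rho_0\le\rho=O(\rho_0\sqrt{\ln m})$.*

A node of large weighted degree limits the step size of the usual dual method. We therefore give it extra curvature in proportion to that degree. The total added curvature is governed by the trace, and it is kept small relative to the curvature $m\mu$ of $f$.

A *setup* consists of weights $w$ with $\lambda_2(\bar W_w)>0$, a matrix $V=\operatorname{diag}(\nu_i)\otimes I_n$, a linear map $J$ that fixes consensus vectors, and numbers $t\ge1$ and $\Lambda>0$, such that
$$V\succeq I+W_w,\qquad \|J\mathbf v\|_V^2\le3\|\mathbf v\|^2\ \ \forall\mathbf v,\qquad \Lambda^2\ge M^2\Big(1+\frac1{t^2\lambda_2(\bar W_w)}\Big).\tag{2}$$

In the *main setup*, $w$ is scaled so that $\operatorname{tr}\bar W_w=m-1$, and
$$\nu_i=1+2[\bar W_w]_{ii},\qquad t=\rho_w,\qquad\Lambda=\sqrt2M.$$
Here $J$ replaces every block by the average of all blocks, which takes at most $2D$ rounds on a breadth-first tree. Conditions (2) hold because $\bar W_w\preceq2\operatorname{diag}(\bar W_w)$, $\sum_i\nu_i\le3m$ and $t^2\lambda_2(\bar W_w)=1$.

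Let $u=(\lambda,y)$ consist of node variables $\lambda$ and edge variables $y$. Put $Cu=tB^\top y-\lambda$ and $\gamma=\mu/448$. For a center $\mathbf z$, define
$$\Phi(u)=\varphi(\lambda)+\langle\mathbf z,Cu\rangle+\frac1{2\gamma}\|Cu\|_{V^{-1}}^2.\tag{3}$$
This is a dual of the minimization of $F(\mathbf x)+\frac\gamma2\|\mathbf x-\mathbf z\|_V^2$ subject to $B\mathbf x=0$.

Let $\Gamma=I+C^\top V^{-1}C$. Since $CC^\top=I+t^2W_w\preceq t^2V$, its spectrum lies in $[1,1+t^2]$. With $j=\lceil t\rceil$ and the Chebyshev polynomial $T_j$, set
$$p(s)=\frac3{4s}\left(1-\frac{T_j\big((t^2+2-2s)/t^2\big)}{T_j(1+2/t^2)}\right).$$
This is a polynomial of degree $j-1$. As $T_j(1+2/t^2)\ge1+2j^2/t^2\ge3$, we have $\frac12\le sp(s)\le1$ on $[1,1+t^2]$. Hence $H=p(\Gamma)^{-1}$ satisfies
$$I\preceq\Gamma\preceq H\preceq2\Gamma.\tag{4}$$

### A. The Method with a Stochastic Dual Oracle

**Algorithm 1 (one stage).** Input: $\mathbf x^{\rm in}$, a length $N$, and $\beta\in(0,1)$.

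1. Set $\mathbf z=J\mathbf x^{\rm in}$, $u^0=\zeta^0=0$, $\alpha_k=\gamma k/4$, $A_k=\gamma k(k+1)/8$, and
$$r=\max\{1,\lceil24\sigma^2\gamma^2N^3\ln(3/\beta)/\Lambda^2\rceil\}.$$
2. For $k=1,\dots,N$:
   * $v^k=(\lambda^k,y^k)=(A_{k-1}u^{k-1}+\alpha_k\zeta^{k-1})/A_k$;
   * let $\tilde{\mathbf x}^k$ be the mean of $r$ oracle answers at $\lambda^k$;
   * $g^k=(\tilde{\mathbf x}^k,0)+C^\top(\mathbf z+\gamma^{-1}V^{-1}Cv^k)$;
   * $\zeta^k=\zeta^{k-1}-\alpha_kp(\Gamma)g^k$;
   * $u^k=(A_{k-1}u^{k-1}+\alpha_k\zeta^k)/A_k$.
3. Return $\tilde{\mathbf x}=A_N^{-1}\sum_k\alpha_k\tilde{\mathbf x}^k$.

**Algorithm 2 (restarts).** Input: $N=32\cdot2^s$ with an integer $s\ge0$.

1. Set $N_j=32\cdot2^j$ and $\beta_j=\delta2^{j-s}/4$ for $j=0,\dots,s$.
2. Let $\tilde{\mathbf x}$ be the mean of one batch of answers at $\lambda=0$, with the batch size of stage $(N_0,\beta_0)$.
3. For $j=0,\dots,s$, replace $\tilde{\mathbf x}$ by the output of Algorithm 1 on $(\tilde{\mathbf x},N_j,\beta_j)$. Return the final $\tilde{\mathbf x}$.

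Each edge variable is stored at both endpoints. Multiplication by $C$ is then local, and multiplication by $C^\top$ takes one round. So an iteration costs $\lceil t\rceil$ rounds, and every message is one vector in $\mathbb R^n$.

**Theorem 2.** *Assume (A1)–(A3). Run Algorithm 2 in the main setup with the least admissible $N\ge cK$, where $c$ is a large absolute constant, and compute $J\tilde{\mathbf x}=(\bar x,\dots,\bar x)$. Then $f(\bar x)-f^*\le\varepsilon$ with probability at least $1-\delta$. The numbers of rounds and calls are, respectively,*
$$O\big(\rho_wK+D\ln2K\big)\qquad\text{and}\qquad O\Big(K+\frac{\sigma^2L^2}{\varepsilon^2}\ln\frac1\delta\Big).$$
*For the best weights, $\rho_w=\rho$.*

This output satisfies the criterion of [1], which is
$$F(\mathbf x)-f^*\le\varepsilon,\qquad\|\sqrt W\mathbf x\|\le\varepsilon/R_{\mathbf y},\qquad R_{\mathbf y}=M/\sqrt{\lambda_2(\bar W)}.\tag{5}$$
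When $L\gg M$, exact consensus can be more expensive than (5). The proof in [1] treats $L_F/(\sqrt\chi M)$ as a constant. The next statement shows that another setup is at least as good as [1] for all $L\le\sqrt\chi M$.

**Theorem 3.** *Assume (A1)–(A3) and $L\le\sqrt\chi M$. Algorithm 2 in a suitable setup, followed by a polynomial filter, attains (5) with probability at least $1-\delta$. It uses $O\big(\sqrt{\chi M^2/(\mu\varepsilon)}\big)$ rounds and $O\big(L/\sqrt{\mu\varepsilon}+\sigma^2L^2\varepsilon^{-2}\ln(1/\delta)\big)$ calls.*

The proofs rest on three lemmas, which hold in every setup and do not use (A2). Within a stage, put
$$\ell_k(u)=\Phi(v^k)+\langle\nabla\Phi(v^k),u-v^k\rangle,\qquad \eta^k=g^k-\nabla\Phi(v^k),\qquad\hat{\mathbf x}=\frac1{A_N}\sum_{k=1}^N\alpha_k\mathbf x(\lambda^k).$$
We measure disagreement by the seminorm
$$|\mathbf x|_t=\max_{(\lambda,y)\in\ker C,\ \|(\lambda,y)\|\le1}\langle\lambda,\mathbf x\rangle=\big\langle\mathbf x,\,t^2W_w(I+t^2W_w)^{-1}\mathbf x\big\rangle^{1/2}.\tag{6}$$
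The second equality follows by substituting $\lambda=tB^\top y$.

**Lemma 4.** *For all $u$ and all $l\le N$,*
$$A_l\Phi(u^l)+\tfrac12\|u-\zeta^l\|_H^2\le\tfrac12\|u\|_H^2+\sum_{k=1}^l\Big(\alpha_k\ell_k(u)+\alpha_k\langle\eta^k,u-\zeta^{k-1}\rangle+\alpha_k^2\|\eta^k\|^2\Big).$$

**Lemma 5.** *Let $N\ge32$ and $\|\mathbf x^{\rm in}-\mathbf x^*\|\le\frac{3\Lambda}{2\gamma N}$. With probability at least $1-\beta$, Algorithm 1 gives*
$$F(\hat{\mathbf x})-f^*\le\frac{7\Lambda^2}{A_N},\quad\|\hat{\mathbf x}-\mathbf x^*\|\le\frac\Lambda{2\gamma N},\quad|\hat{\mathbf x}|_t\le\frac{11\Lambda}{A_N},\quad\|\tilde{\mathbf x}-\hat{\mathbf x}\|\le\frac\Lambda{A_N}.$$

**Lemma 6.** *There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, the last stage of Algorithm 2 satisfies*
$$F(\hat{\mathbf x})-f^*\le\frac{c_0\Lambda^2}{\mu N^2},\qquad\|\hat{\mathbf x}-\mathbf x^*\|\le\frac{c_0\Lambda}{\mu N},\qquad|\hat{\mathbf x}|_t+\|\tilde{\mathbf x}-\hat{\mathbf x}\|\le\frac{c_0\Lambda}{\mu N^2}.$$
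*The algorithm makes $O(N+\sigma^2\mu^2N^4\Lambda^{-2}\ln(1/\delta))$ calls. It uses $O(tN)$ rounds in addition to $O(\ln N)$ applications of $J$.*

### B. Lower Bounds on Every Network

Here the algorithm may use shared randomness, arbitrary local computation and messages of any size.

**Theorem 7.** *Fix any connected $G$, and let $L\ge4M$ and $K\ge24\sqrt m$. Consider an algorithm with $R$ rounds and $Q$ calls in dimension $n\ge c\,m^2K^5\ln(mK(Q+1))$, where $c$ is a large absolute constant. Suppose that on every instance satisfying (A1)–(A3), a designated agent outputs $x$ with $f(x)-f^*\le\varepsilon$ with probability at least $1-\delta$. Then*
$$R\ge\frac{\rho_0K}{12},\qquad Q\ge\max\Big\{\frac K{21},\ \frac{\sigma^2L^2}{512\,\varepsilon^2}\ln\frac1{4\delta}\Big\}.$$

By Lemma 1, $D\ln2K\le\rho\sqrt m\ln2K$, which is $O(\rho K)$ once $K\ge\sqrt m\ln2m$. This gives the following.

**Corollary 8.** *Let $L\ge4M$, $\delta\le1/8$ and $K\ge24\sqrt m\ln2m$. On every connected graph, among bounds that do not depend on $n$, the number of calls in Theorem 2 is optimal up to a constant. With the best weights, the number of rounds is optimal up to a factor $O(\rho/\rho_0)=O(\sqrt{\ln m})$.*

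### C. Example: A Well-Connected Core with a Tail

Take a bounded-degree expander and attach a path of $\ell=\lfloor m^{1/3}\rfloor$ nodes, for $m$ nodes in total. Then $D=\Theta(\ell)$.

Reweighting the edges does not make this graph well conditioned. Let $h_i$ be the distance from $i$ to the core, with mean $\bar h$. Then $h^\top\bar W_wh\le\ell\lambda_{\max}(\bar W_w)$ and $\sum_i(h_i-\bar h)^2\ge\ell(\ell^2-1)/12$. So every weighted Laplacian has condition number $\Omega(\ell^2)$.

Nevertheless $\rho=O(1)$. To see this, take any feasible vectors in formula (7) of the Appendix and let $\bar v$ be their mean over the core. By expansion, the core contributes $O(m)$ to $\sum_i\|v_i-\bar v\|^2$. The tail contributes at most $\ell D^2=O(m)$. This sum bounds $\sum_i\|v_i\|^2$.

| Network | $\sqrt\chi$ | $D$ | $\rho$ and $\rho_0$ |
|---|---|---|---|
| Path | $\Theta(m)$ | $\Theta(m)$ | $\Theta(m)$ |
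| Star | $\Theta(\sqrt m)$ | $2$ | $\Theta(1)$ |
| Bounded-degree expander | $\Theta(1)$ | $\Theta(\ln m)$ | $\Theta(1)$ |
| Expander with a tail | $\Omega(m^{1/3})$ | $\Theta(m^{1/3})$ | $\Theta(1)$ |

On the last network, the earlier bounds are of order at least $m^{1/3}K$ rounds, and Theorem 2 gives $O(K+m^{1/3}\ln2K)$. On all four, Corollary 8 gives optimality up to constants.

## III. Conclusion

With a stochastic dual oracle, the network factor $\sqrt\chi$ can be replaced by $\rho$, at an additive cost that is logarithmic in the accuracy. The same method reaches exact consensus and has optimal oracle complexity. We do not close the factor $\sqrt{\ln m}$ between the communication bounds on general graphs. We also do not know whether the logarithm in $D\ln2K$ is needed.

## IV. Appendix

### A. Auxiliary results

Semidefinite duality [10], [11] identifies $\min\{\sum_ew_e:w\ge0,\ \lambda_2(\bar W_w)\ge1\}$ with the maximum below. Since $\operatorname{tr}\bar W_w=2\sum_ew_e$,
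$$\rho^2=\frac2{m-1}\max\Big\{\sum_i\|v_i\|^2:\ v_i\in\mathbb R^m,\ \sum_iv_i=0,\ \|v_i-v_j\|\le1\text{ on every edge}\Big\}.\tag{7}$$

**Lemma 9** ([16, Theorem 2.1]). *Let $X_k$ be finitely many martingale differences in a Euclidean space with $\mathbb E[\exp(\|X_k\|^2/s_k^2)\mid\text{past}]\le e$ for deterministic $s_k$. Then for all $a\ge0$,*
$$\mathbb P\Big\{\Big\|\sum_kX_k\Big\|\ge\sqrt2(1+a)\Big(\sum_ks_k^2\Big)^{1/2}\Big\}\le e^{-a^2/3}.$$

We use two consequences. First, for $q\ge1$, with probability at least $1-e^{-q}$,
$$\Big\|\sum_kX_k\Big\|\le4\Big(q\sum_ks_k^2\Big)^{1/2}.\tag{8}$$
Second, the error $\eta$ of a mean of $r$ oracle answers satisfies $\mathbb P\{\|\eta\|^2\ge4(1+3x)\sigma^2/r\}\le e^{-x}$ for $x\ge0$. Integrating gives
$$\mathbb E\exp\big(r\|\eta\|^2/(24\sigma^2)\big)\le2e^{1/6}\le e.\tag{9}$$

### B. Proof of Lemma 1

The mean of the non-zero eigenvalues lies between $\lambda_2$ and $\lambda_{\max}$, so $1\le\rho\le\sqrt\chi$. In (7), $\sum_i\|v_i\|^2\le\sum_i\|v_i-v_1\|^2\le mD^2$, so $\rho\le2D$. Two singletons at distance $D$ give $\rho_0\ge D/\sqrt m$. If $S_0,S_1$ have at least $s$ nodes each and are at distance $d$, the centered function $d(\cdot,S_0)$ is feasible in (7) with sum of squares at least $sd^2/2$. Hence $\rho_0\le\rho$.

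For the last bound we combine a truncation with a random projection. The projection idea is taken from [17, §7.1]. Let $(v_i)$ be optimal in (7), and put $a^2=\frac1m\sum_i\|v_i\|^2\ge\rho^2/4$. Let $I,I'$ be independent uniform nodes and $Y=\|v_I\|$.

For $x\ge4a$, the set $\{i:\|v_i\|\le2a\}$ has at least $3m/4$ nodes and is at distance at least $x/2$ from $\{i:\|v_i\|>x\}$. So $\mathbb P\{Y>x\}\le4\rho_0^2/x^2$. Since $Y\le a\sqrt m$, integration gives
$$\mathbb E[Y^2;\,Y>4a]\le4\rho_0^2(1+\ln m).$$
If the left side is at least $a^2/16$, we are done.

Otherwise,
$$\mathbb E[\|v_I-v_{I'}\|^2;\,Y>4a]=\mathbb E[Y^2+a^2;\,Y>4a]\le a^2/8.$$
The full expectation of $\|v_I-v_{I'}\|^2$ is $2a^2$. Pairs with both norms at most $4a$ therefore contribute at least $7a^2/4$. Their squared distance is at most $64a^2$, so $\mathbb P\{\|v_I-v_{I'}\|\ge a\}\ge3/256$.

Let $h_i=\langle g,v_i\rangle$ for a standard Gaussian $g$. Jointly in $g,I,I'$, we have $\mathbb P\{|h_I-h_{I'}|\ge a/2\}\ge1/200$. Except with probability $1/400$, every edge has $|h_i-h_j|\le b:=\sqrt{2\ln(400m^2)}$. So some $g$ satisfies the edge bound together with $\mathbb P_{I,I'}\{|h_I-h_{I'}|\ge a/2\}\ge1/400$.

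For this $g$, at least $m/1600$ values of $h$ lie at least $a/4$ beyond a median, all on the same side. At least $m/2$ values lie on the other closed side. These two sets are at graph distance at least $a/(4b)$, which gives $\rho_0\ge a/(160b)$. ∎

### C. Proofs of Theorems 2 and 3

**Proof of Lemma 4.** Put $d^k=\zeta^k-\zeta^{k-1}$, so that $u^k-v^k=\alpha_kd^k/A_k$. By (3), (4) and $\gamma\le\mu$,
$$\Phi(u^k)\le\ell_k(u^k)+\frac1{2\gamma}\|u^k-v^k\|_H^2.$$
Since $\alpha_k^2/(2\gamma A_k)\le1/4$ and $\ell_k\le\Phi$,
$$A_k\Phi(u^k)\le A_{k-1}\Phi(u^{k-1})+\alpha_k\ell_k(\zeta^k)+\tfrac14\|d^k\|_H^2.$$
Next,
$$\ell_k(\zeta^k)=\ell_k(u)+\langle g^k,\zeta^k-u\rangle+\langle\eta^k,u-\zeta^{k-1}\rangle-\langle\eta^k,d^k\rangle.$$
From $\alpha_kg^k=-Hd^k$ we get
$$\alpha_k\langle g^k,\zeta^k-u\rangle=\tfrac12\|u-\zeta^{k-1}\|_H^2-\tfrac12\|u-\zeta^k\|_H^2-\tfrac12\|d^k\|_H^2.$$
Also $-\alpha_k\langle\eta^k,d^k\rangle\le\alpha_k^2\|\eta^k\|^2+\frac14\|d^k\|_H^2$, because $H\succeq I$. The terms in $\|d^k\|_H^2$ cancel, and summing over $k$ proves the claim. ∎

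**Proof of Lemma 5.** *Step 1: deterministic facts.* Let $\Delta=\frac\gamma2\|\mathbf z-\mathbf x^*\|_V^2$. By (2) and the hypothesis,
$$A_N\Delta\le\frac{27(N+1)}{64N}\Lambda^2\le\Lambda^2.$$
The Fenchel–Young inequality gives
$$\varphi(\lambda)\ge\langle\lambda,\mathbf x^*\rangle-f^*,\qquad\langle\mathbf z,Cu\rangle+\tfrac1{2\gamma}\|Cu\|_{V^{-1}}^2\ge\langle\mathbf x^*,Cu\rangle-\Delta.$$
Since $B\mathbf x^*=0$, adding these yields
$$\Phi(u)\ge-f^*-\Delta\quad\text{for all }u.\tag{10}$$

The last two terms of (3) form a convex function that vanishes on $\ker C$, so its linearizations are non-positive there. With (4), this shows that every $u=(\lambda,y)\in\ker C$ satisfies
$$\ell_k(u)\le\langle\lambda,\mathbf x(\lambda^k)\rangle-F(\mathbf x(\lambda^k)),\qquad\tfrac12\|u\|_H^2\le\|u\|^2.\tag{11}$$

Let $u^*=(\lambda^*,t^{-1}BW_w^\dagger\lambda^*)$, where $\dagger$ denotes the pseudoinverse. By (A1) and (2), $u^*\in\ker C$ and $\|u^*\|\le\Lambda$. Moreover $\ell_k(u^*)\le\Phi(u^*)=\varphi(\lambda^*)=-f^*$. The point $u^*$ need not minimize $\Phi$, but it is the same in all stages.

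*Step 2: the noise.* We have $\eta^k=(\tilde{\mathbf x}^k-\mathbf x(\lambda^k),0)$. Put $q=\ln(3/\beta)\ge1$ and $\bar\sigma^2=24\sigma^2/r$. By (9), the $\eta^k$ satisfy the hypothesis of Lemma 9 with $s_k=\bar\sigma$. Since $\sum_k\alpha_k^2\le\gamma^2N^3/16$, the choice of $r$ gives
$$16q\bar\sigma^2\sum_k\alpha_k^2\le\Lambda^2.$$
Let $\tau$ be the first $l\le N$ with $\|u^*-\zeta^l\|>4\Lambda$, and $\tau=\infty$ if there is none. Each of the following holds with probability at least $1-\beta/3$:
$$\Big\|\sum_{k=1}^N\alpha_k\eta^k\Big\|\le\Lambda,\qquad\sum_{k=1}^{\min\{\tau,N\}}\alpha_k\langle\eta^k,u^*-\zeta^{k-1}\rangle\le4\Lambda^2,\qquad\sum_{k=1}^N\alpha_k^2\|\eta^k\|^2\le\Lambda^2.\tag{12}$$
The first is (8). The second is also (8), because the event $\{k\le\tau\}$ is determined before iteration $k$ and implies $\|u^*-\zeta^{k-1}\|\le4\Lambda$. For the third, convexity of the exponential gives
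$$\mathbb E\exp\frac{\sum_k\alpha_k^2\|\eta^k\|^2}{\bar\sigma^2\sum_k\alpha_k^2}\le e.$$
By Markov's inequality, the ratio exceeds $1+q$ with probability at most $e^{-q}$. From now on assume (12).

*Step 3: the iterates stay bounded.* Suppose $\tau\le N$. Lemma 4 with $u=u^*$ and $l=\tau$, together with Step 1 and (12), gives
$$8\Lambda^2<\tfrac12\|u^*-\zeta^\tau\|_H^2\le\Lambda^2+A_\tau\Delta+4\Lambda^2+\Lambda^2\le7\Lambda^2.$$
This is a contradiction, so $\tau=\infty$.

*Step 4: the primal bounds.* Apply Lemma 4 with $l=N$ and $u=(\lambda,y)\in\ker C$. Split $u-\zeta^{k-1}=(u-u^*)+(u^*-\zeta^{k-1})$, and use (10)–(12) and the convexity of $F$:
$$A_N\big(F(\hat{\mathbf x})-\langle\lambda,\hat{\mathbf x}\rangle-f^*\big)\le\|u\|^2+\Lambda\|u-u^*\|+6\Lambda^2.\tag{13}$$
The choice $u=0$ gives the first claim.

By strong convexity and $\langle\lambda^*,\mathbf x^*\rangle=0$,
$$F(\hat{\mathbf x})-\langle\lambda^*,\hat{\mathbf x}\rangle-f^*\ge\tfrac\mu2\|\hat{\mathbf x}-\mathbf x^*\|^2.\tag{14}$$
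So $u=u^*$ gives $\|\hat{\mathbf x}-\mathbf x^*\|^2\le14\Lambda^2/(\mu A_N)\le\Lambda^2/(4\gamma^2N^2)$, which is the second claim.

Now take $u=u^*-(\lambda',y')$, where $(\lambda',y')\in\ker C$ has norm at most $\Lambda$. Then (13) and (14) give $A_N\langle\lambda',\hat{\mathbf x}\rangle\le11\Lambda^2$. By (6), this is the third claim. The fourth is the first inequality of (12). ∎

**Proof of Lemma 6.** Since $\mathbf x^*=\mathbf x(\lambda^*)$,
$$\|\mathbf x(0)-\mathbf x^*\|\le M/\mu\le\Lambda/(14\gamma N_0).$$
By (8), with probability at least $1-\beta_0$ the error of the initial batch is at most
$$4\Lambda/(\sqrt{24}\,\gamma N_0^{3/2})\le\Lambda/(\gamma N_0).$$
So the first stage meets the hypothesis of Lemma 5.

If stage $j$ succeeds, its output satisfies
$$\|\tilde{\mathbf x}-\mathbf x^*\|\le\frac\Lambda{2\gamma N_j}+\frac{8\Lambda}{\gamma N_j(N_j+1)}\le\frac{3\Lambda}{2\gamma(2N_j)}.$$
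This is the hypothesis for the next stage. Applying Lemma 5 conditionally on the past, the total failure probability is at most $\beta_0+\sum_j\beta_j\le\delta$. The three bounds follow from $A_N\ge\gamma N^2/8$ and $\gamma=\mu/448$.

The iterations take $\lceil t\rceil\sum_jN_j\le4tN$ rounds, and $J$ is applied $s+1$ times. The number of calls is
$$O\Big(N+\frac{\sigma^2\mu^2N^4}{\Lambda^2}\sum_{j=0}^s16^{j-s}\big(\ln(1/\delta)+s-j+1\big)\Big),$$
and the sum is $O(\ln(1/\delta))$. ∎

**Proof of Theorem 2.** Here $t^2\lambda_2(\bar W_w)=1$, so (6) gives $\|\hat{\mathbf x}-J\hat{\mathbf x}\|\le\sqrt2|\hat{\mathbf x}|_t$. On the event of Lemma 6,
$$\|J\tilde{\mathbf x}-\hat{\mathbf x}\|\le\|\tilde{\mathbf x}-\hat{\mathbf x}\|+\sqrt2|\hat{\mathbf x}|_t\le\frac{2c_0M}{\mu N^2}.$$
As $N\ge cK\ge c$, both $\hat{\mathbf x}$ and $J\tilde{\mathbf x}$ lie in the ball of (A2) when $c$ is large. Therefore
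$$f(\bar x)-f^*\le\frac{2c_0M^2+2c_0LM}{\mu N^2}\le\frac{4c_0}{c^2}\,\varepsilon\le\varepsilon.$$
The counts follow from Lemma 6, since $N=O(K)$, $\mu^2K^4/M^2=L^2/\varepsilon^2$, and $J$ costs at most $2D$ rounds. ∎

**Proof of Theorem 3.** Take
$$W_w=W/\lambda_{\max}(\bar W),\quad V=2I,\quad J=I,\quad t=\sqrt\chi M/L,\quad\Lambda=\sqrt2L.$$
These satisfy (2). Use the least admissible $N\ge cL/\sqrt{\mu\varepsilon}$.

With $j=\lceil t\rceil$, define a polynomial $\pi$ of degree $j$ by
$$\pi(\sin^2\theta)=\frac{\sin((2j+1)\theta)}{(2j+1)\sin\theta},$$
and output $\mathbf x=\pi(W_w)\tilde{\mathbf x}$. This costs $j$ more rounds. We have $\pi(0)=1$, and on $[0,1]$ both $|\pi(s)|\le1$ and $t\sqrt s|\pi(s)|\le1$. Markov's polynomial inequality gives $|\pi'|\le2j^2\le8t^2$ there. Hence $|1-\pi(s)|/8$ and $t\sqrt s|\pi(s)|$ are both at most
$$\min\{1,t\sqrt s\}\le\sqrt{2t^2s/(1+t^2s)}.$$
By (6),
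$$\|\mathbf x-\tilde{\mathbf x}\|\le8\sqrt2|\tilde{\mathbf x}|_t,\qquad t\|B\mathbf x\|\le\sqrt2|\tilde{\mathbf x}|_t.$$

On the event of Lemma 6, we have $|\tilde{\mathbf x}|_t\le|\hat{\mathbf x}|_t+\|\tilde{\mathbf x}-\hat{\mathbf x}\|=O(\varepsilon/(c^2L))$. Also $F(\hat{\mathbf x})-f^*\le O(\varepsilon/c^2)$ and $\|\hat{\mathbf x}-\mathbf x^*\|=O(\sqrt{\varepsilon/\mu}/c)$. Since $\varepsilon\le M^2/\mu$, both $\hat{\mathbf x}$ and $\mathbf x$ lie in the ball of (A2) for large $c$. It follows that $F(\mathbf x)-f^*\le\varepsilon$ and
$$\|\sqrt W\mathbf x\|\le\frac{\sqrt{\lambda_{\max}(\bar W)}\,\varepsilon}{tL}=\frac{\varepsilon}{R_{\mathbf y}}.$$
Lemma 6 gives the counts, because $J$ needs no communication. ∎

### D. Proof of Theorem 7

*Step 1: the instance.* Fix disjoint sets $S_0,S_1$ of $s$ agents each. Put
$$k=\Big\lfloor\frac K6\sqrt{\frac sm}\Big\rfloor,\qquad b=\frac{M\sqrt s}{5m\mu k^{5/2}},\qquad r_0=2k^{3/2}b+\frac M\mu.$$
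As $K\ge24\sqrt m$, we have $k\ge4$ and $k-1\ge K\sqrt{s/m}/12$.

Let $e_1,\dots,e_k$ be a uniformly random orthonormal family. Define
$$c_1(x)=2kb-\langle e_1,x\rangle,\qquad c_j(x)=\langle e_{j-1}-e_j,x\rangle-b\quad(2\le j\le k).$$
Every $f_i$ equals $+\infty$ outside the ball $\|x\|\le r_0$. Inside it, $f_i(x)=\frac\mu2\|x\|^2$ for $i\notin S_0\cup S_1$, and
$$f_i(x)=\frac\mu2\|x\|^2+\frac L{4\sqrt s}\Big(\sum_{j\equiv a\ (\mathrm{mod}\ 2)}\max\{c_j(x),0\}^2\Big)^{1/2}\quad\text{for }i\in S_a.$$
The oracle is exact.

Let $x^\circ=\sum_j(2k-j+1)b\,e_j$. Then all $c_j(x^\circ)=0$ and $\|x^\circ\|\le2k^{3/2}b$. The numbers $\theta_j=m\mu\sum_{l\ge j}\langle e_l,x^\circ\rangle\ge0$ satisfy
$$\sum_j\theta_j\nabla c_j=-m\mu x^\circ,\qquad\|\theta\|\le2m\mu k^{5/2}b=0.4M\sqrt s.$$
Put $\lambda_i^*=\mu x^\circ+s^{-1}\sum_{j\equiv a}\theta_j\nabla c_j$ for $i\in S_a$, and $\lambda_i^*=\mu x^\circ$ otherwise. These vectors sum to zero. They are subgradients at $x^\circ$ because $\|\theta\|/s\le L/(4\sqrt s)$. Thus $x^*=x^\circ$.

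The gradients $\nabla c_j$ of one parity are orthogonal and have norm at most $\sqrt2$. Also $\mu\sqrt m\|x^\circ\|\le0.4M$. Hence $\|\lambda^*\|\le0.4M+0.4\sqrt2M\le M$. On the ball of (A2), $F$ is finite with Lipschitz constant at most $L/2+1.4M\le L$. So (A1)–(A3) hold.

*Step 2: a good point must correlate with $e_k$.* If $|\langle e_k,x\rangle|\le b/2$, then
$$\sum_jc_j(x)=(k+1)b-\langle e_k,x\rangle\ge kb.$$
By Cauchy–Schwarz, $f(x)\ge\frac L4\sqrt{sk}\,b$. On the other hand, $f^*\le2m\mu k^3b^2=0.4M\sqrt{sk}\,b$. As $L\ge4M$,
$$f(x)-f^*\ge0.15L\sqrt{sk}\,b=\frac{0.03\,LMs}{m\mu k^2}\ge1.08\,\varepsilon.\tag{15}$$

*Step 3: one new direction per phase.* Suppose the schedule splits into at most $k-1$ consecutive phases with the following property. Within a phase, no answer received in one of $S_0,S_1$ can affect a query made in the other through any chain of messages. We show that the algorithm then fails.

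Fix its random bits. Consider a modified run in which, during phase $j$, the oracle uses the functions with all $c_l$, $l>j$, deleted. By induction, this run up to the end of phase $j$ depends only on $e_1,\dots,e_j$. In phase $j$ there are two cases.

* In the set that holds $c_j$, the answers depend only on $e_1,\dots,e_j$. Its deleted terms involve only $e_{j+1},\dots,e_k$.
* In the other set, the queries and answers depend only on $e_1,\dots,e_{j-1}$. Its deleted terms involve only $e_j,\dots,e_k$.

The final output depends only on $e_1,\dots,e_{k-1}$.

Suppose $x$ is a function of $e_1,\dots,e_j$ with $\|x\|\le r_0$, and let $l>j$. Conditionally on these vectors, $e_l$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. The standard bound on spherical caps gives
$$\mathbb P\{|\langle e_l,x\rangle|>b/2\}\le2\exp\big(-(n-k)b^2/(8r_0^2)\big).$$
Every oracle answer has norm at most $r_0$, and an output of larger norm has $f=+\infty$. We have $r_0/b\le7mk^{5/2}$, and there are at most $(mQ+1)k$ pairs $(x,l)$ to consider. By the assumption on $n$, with probability at least $3/4$ all these inner products are at most $b/2$ in absolute value.

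On this event, every deleted $c_l$ is non-positive at the corresponding answer. The true $f_i$ then equals the modified function at that answer and is at least as large everywhere. So the answer also maximizes $\langle\lambda_i,x\rangle-f_i(x)$, and it is the true answer. The two runs coincide, and by (15) the algorithm fails. Averaging over the random bits, some fixed family $(e_j)$ gives failure probability at least $3/4>\delta$. Hence no such splitting exists.

*Step 4: rounds and calls.* Take sets attaining $\rho_0$, trimmed to equal size, at distance $d$. Let phase $j$ contain the calls made after at least $(j-1)d$ and fewer than $jd$ rounds. There are $\lfloor R/d\rfloor+1$ phases, and they have the property in Step 3. Therefore
$$R\ge(k-1)d\ge\rho_0K/12.$$
Next take $s=\lfloor m/2\rfloor\ge m/3$, and let each call be its own phase. This gives $Q\ge k\ge K/21$.

*Step 5: the noise term.* Let $v$ be a fixed unit vector and $a=\pm8\varepsilon/L$. Take
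$$f_1(x)=\tfrac L2|\langle v,x\rangle-a|+\tfrac\mu2\|x-av\|^2,\qquad f_i(x)=\tfrac\mu2\|x\|^2\quad(i\ge2).$$
We have $m\mu|a|=8mM/K^2\le M/72$. So $x^*=av$, and (A1) holds with $\lambda_1^*=-(m-1)\mu av$ and $\lambda_i^*=\mu av$ for $i\ge2$. Assumption (A2) holds because $L/2+2M\le L$. Moreover,
$$f(x)-f^*\ge\tfrac L4|\langle v,x\rangle-a|,$$
so an $\varepsilon$-solution reveals the sign of $a$.

Add the noise $\xi v$, with $\xi\sim\mathcal N(0,\sigma^2/4)$, to the answers of agent 1 only. This satisfies (A3). At any query, the mean answers in the two instances differ by a vector of norm $2|a|$ parallel to $v$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most
$$8Qa^2/\sigma^2=512Q\varepsilon^2/(\sigma^2L^2).$$
The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge\frac12\exp\big(-512Q\varepsilon^2/(\sigma^2L^2)\big)$, which is the remaining bound. ∎
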